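# Existence and Uniqueness of Robust Elicitable Functionals without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust elicitable functional minimises the largest expected score over a Kullback–Leibler ball. Miao and Pesenti (2024) prove existence and uniqueness for scalar predictions, bounded losses, and smooth, strictly convex scores, under a restriction on the tolerance. We remove all of these requirements. For a lower semicontinuous score whose functional has contractible values and bounded range on the ball, a solution exists as soon as the objective is finite somewhere. Until the optimal value stops growing with the tolerance, the optimal scores form a line segment indexed by its superdifferential, whatever the dimension of the prediction. Uniqueness is thereby reduced to differentiability of a concave function of one variable. It can fail at only countably many of these tolerances, and every countable set occurs. We also characterise the continuous coercive scores that give a unique solution for all baselines and tolerances. Finally, we determine all cases of non-uniqueness for VaR and (VaR, ES), and prove uniqueness in robust quantile regression.

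## 1. Introduction

A risk measure is computed from a model of a loss $Y$, and that model is rarely known exactly. One response is to report the largest value of the risk measure over a set of plausible models. An elicitable risk measure, that is, the minimiser $R$ of an expected score (Gneiting 2011), allows a second response. Miao and Pesenti (2024) define the robust elicitable functional (REF)

$$
\overline R_\varepsilon:=\operatorname*{arg\,min}_{z\in\mathsf A}\ \sup_{\mathbb Q\in\mathcal Q_\varepsilon}\mathbb E^{\mathbb Q}[S(z,Y)],\qquad \mathcal Q_\varepsilon:=\{\mathbb Q: D_{KL}(\mathbb Q\,\|\,\mathbb P)\le\varepsilon\},\tag{1}
$$

where $S$ is strictly consistent for $R$, $\mathbb P$ is a baseline probability, and $D_{KL}$ is the Kullback–Leibler (KL) divergence.

Their Theorem 2 shows that the REF exists when $\mathsf A\subseteq\mathbb R$, $Y$ is bounded, $\varepsilon$ is below a threshold, and $S$ is strictly convex and continuously differentiable in $z$ with an integrable derivative. Uniqueness follows under a condition on the exponentiated scores. These hypotheses exclude the Value-at-Risk (VaR), the pair of VaR and Expected Shortfall (ES), quantile regression, and most homogeneous scores for the mean.

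General minimax theory covers part of this ground. The inner problem in (1) has a known dual (Ahmadi-Javid 2012, Hu and Hong 2013), which turns (1) into a convex programme when $S$ is convex (Ahmadi-Javid and Fallah-Tafti 2019). Grünwald and Dawid (2004) show that robust decisions, possibly randomised, are optimal under a distribution of maximal generalised entropy. Ricceri (2017) proves a minimax equality in which uniqueness of minimisers replaces convexity. For single-valued $R$, under their regularity conditions, uniqueness of the REF can be deduced from either work. For set-valued best responses, Debreu (1952) obtains equilibria from contractibility. These results do not decide uniqueness for set-valued functionals such as quantiles. Saddle points are also unavailable in general for unbounded losses, since the inner supremum need not be attained (Breuer and Csiszár 2016).

Our main result, Theorem 1, describes the whole solution set of (1) through its optimal value $V(\varepsilon)$. If $V'_-(\varepsilon)>0$, the scores of the solutions are exactly the random variables

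$$
V(\varepsilon)+\lambda W,\qquad V'_+(\varepsilon)\le\lambda\le V'_-(\varepsilon),
$$

for one random variable $W$. Thus, identifying predictions with almost surely equal scores, the REF is unique if and only if $V$ is differentiable at $\varepsilon$. No convexity or smoothness is used, and the only moment condition is that the objective is finite somewhere. Theorem 2 is a converse. It shows that our topological assumption on $R$ is necessary, and it characterises the scores whose REF is always unique.

Section 2 proves the main result. Section 3 contains the converse, examples showing sharpness, and the case of quantiles. Section 4 treats (VaR, ES), and Section 5 treats quantile regression.

## 2. Scoring functions and robust elicitable functionals

We first collect what is needed about the inner problem and then solve the outer one.

### 2.1. The extremal score

Let the action domain $\mathsf A$ be a metric space, and let $Y$ take values in a Borel set $\mathsf O\subseteq\mathbb R^d$. Conditioning a density on $Y$ does not increase the KL divergence, so we take $\mathsf O$ as the sample space and $Y$ as the identity. Let $\mathcal M^\infty$ be the set of probabilities concentrated on a compact subset of $\mathsf O$, and put $\mathcal Q^c_\varepsilon:=\mathcal Q_\varepsilon\cap\mathcal M^\infty$. We call $Y$ *bounded* if $\mathbb P\in\mathcal M^\infty$. Unless indicated otherwise, expectations and null sets refer to $\mathbb P$. Tolerances are always positive.

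**Definition 1 (Scoring function).** A scoring function is a map $S:\mathsf A\times\mathsf O\to\mathbb R$ such that

i) $S(z,\cdot)$ is Borel and bounded on compact sets, for every $z$;

ii) $S(\cdot,y)$ is lower semicontinuous (lsc), for every $y$;

iii) $S$ is bounded below on $K\times\mathsf O$, for every compact $K\subseteq\mathsf A$.

Condition i) says that expected scores are finite on $\mathcal M^\infty$, and iii) holds for all non-negative scores. Write $S_z:=S(z,Y)$. By Fatou's lemma, $z\mapsto\mathbb E^{\mathbb Q}[S_z]$ is lsc. Whenever all scores are $\mathbb Q$-integrable, set

$$
H(\mathbb Q):=\inf_{z\in\mathsf A}\mathbb E^{\mathbb Q}[S_z],\qquad R(\mathbb Q):=\operatorname*{arg\,min}_{z\in\mathsf A}\mathbb E^{\mathbb Q}[S_z].
$$

So $R$ is the functional for which $S$ is strictly consistent.

For a random variable $X$ that is bounded below, and $\lambda>0$, let

$$
\rho_\varepsilon(X):=\sup_{\mathbb Q\in\mathcal Q_\varepsilon}\mathbb E^{\mathbb Q}[X],\qquad e_\lambda(X):=\lambda\log\mathbb E[e^{X/\lambda}],\qquad e_0(X):=\operatorname{ess\,sup}X.
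$$

Since $e_\lambda(X)=\log\|e^X\|_{1/\lambda}$, the map $\lambda\mapsto e_\lambda(X)$ is non-increasing and right-continuous on $[0,\infty)$. The objective of (1) is $J_\varepsilon(z):=\rho_\varepsilon(S_z)$, and its value is $V(\varepsilon):=\inf_zJ_\varepsilon(z)$.

The first lemma is Hölder's inequality with its equality case.

**Lemma 1.** *Let $\lambda_1>0$ and $\lambda_2\ge0$, and let $X_1,X_2$ be bounded below with $e_{\lambda_i}(X_i)<\infty$. Then*

$$
e_{(\lambda_1+\lambda_2)/2}\Big(\frac{X_1+X_2}2\Big)\le\frac{e_{\lambda_1}(X_1)+e_{\lambda_2}(X_2)}2,
$$

*and equality implies $X_2-e_{\lambda_2}(X_2)=\frac{\lambda_2}{\lambda_1}\big(X_1-e_{\lambda_1}(X_1)\big)$ a.s.*

*Proof.* Subtracting constants, assume $e_{\lambda_i}(X_i)=0$. The inequality then reads $\mathbb E[\exp\{(X_1+X_2)/(\lambda_1+\lambda_2)\}]\le1$. If $\lambda_2>0$, the exponent is a proper convex combination of $X_1/\lambda_1$ and $X_2/\lambda_2$, and both claims follow from strict convexity of the exponential. If $\lambda_2=0$, then $X_2\le0$, so the inequality holds, and equality forces $X_2=0$. ∎

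The dual formula in the next lemma is due to Ahmadi-Javid (2012) and Hu and Hong (2013). We give a proof because we need it with compactly supported alternatives and without moment assumptions.

**Lemma 2.** *Let $X$ be bounded below. Then*

$$
\rho_\varepsilon(X)=\sup_{\mathbb Q\in\mathcal Q^c_\varepsilon}\mathbb E^{\mathbb Q}[X]=\min_{\lambda\ge0}\{\lambda\varepsilon+e_\lambda(X)\}.\tag{2}
$$

*This is finite if and only if $\mathbb E[e^{tX}]<\infty$ for some $t>0$. In that case the minimiser is unique, and it is zero if and only if $\mathbb P(X=\operatorname{ess\,sup}X)\ge e^{-\varepsilon}$.*

*Proof.* The entropy inequality $\mathbb E^{\mathbb Q}[X]\le\lambda D_{KL}(\mathbb Q\|\mathbb P)+e_\lambda(X)$ gives $\rho_\varepsilon(X)\le\lambda\varepsilon+e_\lambda(X)$ for all $\lambda\ge0$.

By inner regularity there are increasing compact sets $C_n$ with $\mathbb P(C_n)\to1$, on each of which $X$ is bounded. Conditioning on $C_n$ shows that $\mathcal Q_t^c\ne\emptyset$ for $t>0$. The function $u(t):=\sup_{\mathbb Q\in\mathcal Q_t^c}\mathbb E^{\mathbb Q}[X]$ is concave and non-decreasing. If $u(\varepsilon)=\infty$, then (2) holds. Otherwise $u$ has a supergradient $\lambda\ge0$ at $\varepsilon$, so

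$$
\mathbb E^{\mathbb Q}[X]-\lambda D_{KL}(\mathbb Q\|\mathbb P)\le u(\varepsilon)-\lambda\varepsilon
$$

for all $\mathbb Q\in\mathcal M^\infty$ of finite divergence. If $\lambda>0$, insert $d\mathbb Q\propto e^{X/\lambda}\mathbf 1_{C_n}d\mathbb P$. If $\lambda=0$, insert $\mathbb P(\,\cdot\mid C_n\cap\{X>x\})$ with $x<\operatorname{ess\,sup}X$. Passing to the limit gives $\lambda\varepsilon+e_\lambda(X)\le u(\varepsilon)$. This proves (2) and the finiteness criterion.

Two minimisers $\lambda_1>\lambda_2$ would give equality in Lemma 1 with $X_1=X_2=X$. Then $X$ is constant, but for constant $X$ the only minimiser is zero.

Finally, zero can be the minimiser only if $M:=\operatorname{ess\,sup}X<\infty$. In that case

$$
\lambda\varepsilon+e_\lambda(X)-M=\lambda\big(\varepsilon+\log\mathbb E[e^{(X-M)/\lambda}]\big),
$$

and the expectation decreases to $\mathbb P(X=M)$ as $\lambda\downarrow0$. ∎

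When $J_\varepsilon(z)<\infty$, we call the minimiser in (2) for $X=S_z$ the *multiplier* of $z$ and denote it by $\lambda(z)$. The tolerance restriction of Miao and Pesenti (2024, Assumption 1) says precisely that all multipliers are positive. We do not impose it.

### 2.2. Existence and uniqueness

Our assumption concerns only the functional, so it can be checked once for all scores that elicit it. Contractible sets are non-empty by convention.

**Assumption 1.** There are $r>\varepsilon$ and a compact $K\subseteq\mathsf A$ such that $R(\mathbb Q)$ is contractible and contained in $K$ for every $\mathbb Q\in\mathcal Q_r^c$.

Points, intervals and non-empty convex sets are contractible. For $\mathsf A=\mathbb R^k$, the existence of $K$ means that the best-case and worst-case values of $R$ over $\mathcal Q_r^c$ are finite.

We use the following case of the coincidence theorem of Eilenberg and Montgomery (1946); see also Górniewicz (2006). *Let $\Gamma$ be a compact metric space, let $\Delta\subset\mathbb R^n$ be non-empty, compact and convex, and let $\pi,\psi:\Gamma\to\Delta$ be continuous. If $\pi^{-1}(q)$ is contractible for every $q\in\Delta$, then $\pi$ and $\psi$ agree at some point.* The next two results adapt the fixed point argument of Debreu (1952) to lsc scores.

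**Lemma 3.** *Let $\Delta$ be as above, let $K$ be a compact metric space, and let $\Gamma\subseteq\Delta\times K$ be closed, with $\{z:(q,z)\in\Gamma\}$ contractible for every $q\in\Delta$. Let $f:K\to\mathbb R^n$ be such that $(q,z)\mapsto f(z)$ is continuous on $\Gamma$. Then some $(q,z)\in\Gamma$ satisfies $q'\cdot f(z)\le q\cdot f(z)$ for all $q'\in\Delta$.*

*Proof.* Let $\pi(q,z)=q$, and let $\psi(q,z)$ be the Euclidean projection of $q+f(z)$ onto $\Delta$. At a coincidence point, the claim is the variational inequality characterising the projection. ∎

Below, $\Delta_\delta:=\{q\in\mathbb R^n:\sum_iq_i=1,\ q_i\ge\delta\}$ for $0<\delta<1/n$.

**Proposition 1.** *Let $\mathcal G\subseteq\mathcal M^\infty$ be non-empty and convex. Suppose that the sets $R(\mathbb Q)$, $\mathbb Q\in\mathcal G$, are contractible and contained in a compact set $K$. If $a:\mathcal G\to\mathbb R$ is affine and $H\le a$ on $\mathcal G$, then some $z\in K$ satisfies $\mathbb E^{\mathbb Q}[S_z]\le a(\mathbb Q)$ for all $\mathbb Q\in\mathcal G$.*

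*Proof.* Each inequality defines a closed subset of $K$, so it suffices to treat finitely many measures $\mathbb Q_1,\dots,\mathbb Q_n$. The functions $f_i(z):=\mathbb E^{\mathbb Q_i}[S_z]-a(\mathbb Q_i)$ are real-valued and lsc. With $\mathbb Q_q:=\sum_iq_i\mathbb Q_i$, put

$$
\phi(q):=\min_zq\cdot f(z)=H(\mathbb Q_q)-a(\mathbb Q_q)\le0.
$$

This function is finite and concave on the simplex, hence continuous on $\Delta_\delta$. Therefore

$$
\Gamma:=\{(q,z)\in\Delta_\delta\times K:q\cdot f(z)\le\phi(q)\}
$$

is closed, and its section at $q$ is $R(\mathbb Q_q)$. On $\Gamma$ we have $q_if_i(z)=\phi(q)-\sum_{j\ne i}q_jf_j(z)$. The right side is upper semicontinuous, so $f_i$ is continuous on $\Gamma$.

Lemma 3 gives $z_\delta\in K$ with $q'\cdot f(z_\delta)\le0$ for all $q'\in\Delta_\delta$. Let $z$ be a cluster point as $\delta\downarrow0$. By lower semicontinuity, $q'\cdot f(z)\le0$ for every strictly positive probability vector $q'$. Hence $f_i(z)\le0$ for all $i$. ∎

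We now state the main result. Write $\partial V(\varepsilon):=[V'_+(\varepsilon),V'_-(\varepsilon)]$ for the superdifferential of $V$.

**Theorem 1 (Existence and uniqueness).** *Let Assumption 1 hold. The objective $J_\varepsilon$ is identically infinite unless*

$$
\mathbb E[e^{tS_z}]<\infty\quad\text{for some }z\in\mathsf A\text{ and some }t>0.\tag{3}
$$

*Under (3), $V$ is finite, concave and non-decreasing on $(0,\infty)$, and the following hold with $v:=V(\varepsilon)$.*

*i) The set $\overline R_\varepsilon$ is non-empty, and $v=\sup_{\mathbb Q\in\mathcal Q_\varepsilon^c}H(\mathbb Q)$.*

*ii) Suppose $V'_-(\varepsilon)>0$. There is a random variable $W$, taking both signs with positive probability and satisfying $\mathbb E[e^{W+\varepsilon}]=1$, such that*

$$
S_z=v+\lambda(z)W\ \text{ a.s. for every }z\in\overline R_\varepsilon,\qquad\{\lambda(z):z\in\overline R_\varepsilon\}=\partial V(\varepsilon).\tag{4}
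$$

*In particular, all solutions have the same score a.s. if and only if $V$ is differentiable at $\varepsilon$.*

*iii) Suppose $V'_-(\varepsilon)=0$. Then all solutions have multiplier zero, and $\overline R_\varepsilon=\operatorname*{arg\,min}_z\operatorname{ess\,sup}S_z$.*

*Proof.* The first claim is part of Lemma 2. Assume (3). By (2),

$$
V(t)=\inf_{z\in\mathsf A,\ \lambda\ge0}\{\lambda t+e_\lambda(S_z)\},\tag{5}
$$

so $V$ is concave, non-decreasing and less than $+\infty$. For $t\le r$ and $\mathbb Q\in\mathcal Q_t^c$ we have $V(t)\ge H(\mathbb Q)>-\infty$. Hence $V$ is finite.

*Part 1: existence.* Apply Proposition 1 to $\mathcal G=\mathcal Q_\varepsilon^c$ and the constant $a:=\sup_{\mathcal G}H\le v$. By (2), the resulting $z\in K$ has $J_\varepsilon(z)\le a$. This proves i). The same argument gives a solution in $K$ at every tolerance below $r$.

If $z\in\overline R_\varepsilon$, then (5) gives $V(t)\le v+\lambda(z)(t-\varepsilon)$ for all $t$. Thus

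$$
\lambda(z)\in\partial V(\varepsilon)\quad\text{for all }z\in\overline R_\varepsilon.\tag{6}
$$

If $V'_-(\varepsilon)=0$, every solution therefore has $\lambda(z)=0$ and $\operatorname{ess\,sup}S_z=v$. Since $\operatorname{ess\,sup}S_{z'}\ge J_\varepsilon(z')\ge v$ for all $z'$, this proves iii). From now on let $V'_-(\varepsilon)>0$.

*Part 2: both endpoints of $\partial V(\varepsilon)$ are multipliers of solutions.* Let $\varepsilon_n\in(0,r)$ increase strictly, or decrease strictly, to $\varepsilon$. Choose solutions $z_n\in K$ at tolerance $\varepsilon_n$, with multipliers $\lambda_n\in\partial V(\varepsilon_n)$. By concavity, $\lambda_n$ converges to $\lambda=V'_-(\varepsilon)$ or to $\lambda=V'_+(\varepsilon)$, respectively. Along a subsequence, $z_n\to z\in K$. For $\mu>\lambda$, Fatou's lemma and monotonicity give

$$
e_\mu(S_z)\le\liminf_ne_\mu(S_{z_n})\le\lim_ne_{\lambda_n}(S_{z_n})=\lim_n\big(V(\varepsilon_n)-\lambda_n\varepsilon_n\big)=v-\lambda\varepsilon.
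$$

Letting $\mu\downarrow\lambda$ yields $\lambda\varepsilon+e_\lambda(S_z)\le v$. So $z\in\overline R_\varepsilon$ and $\lambda(z)=\lambda$.

*Part 3: the optimal scores are collinear.* Fix a solution $z_1$ with multiplier $\lambda_1=V'_-(\varepsilon)>0$, and set $W:=(S_{z_1}-v)/\lambda_1$. Then $e_1(W)=-\varepsilon$. Let $z_2$ be any solution, with multiplier $\lambda_2$. Put $X:=(S_{z_1}+S_{z_2})/2$ and $\bar\lambda:=(\lambda_1+\lambda_2)/2$. Since $\mathbb E^{\mathbb Q}[X]\ge H(\mathbb Q)$ on $\mathcal Q^c_\varepsilon$, statement i), formula (2) and Lemma 1 give

$$
v\le\rho_\varepsilon(X)\le\bar\lambda\varepsilon+e_{\bar\lambda}(X)\le v.
$$

Equality therefore holds in Lemma 1. As $e_{\lambda_i}(S_{z_i})=v-\lambda_i\varepsilon$, this means $S_{z_2}=v+\lambda_2W$.

We also record that

$$
\rho_{\varepsilon/2}(W)<0=\rho_\varepsilon(W)<\rho_r(W)<\infty.\tag{7}
$$

Indeed, $\rho_t(W)\le t+e_1(W)=t-\varepsilon$. Moreover, $\mu\varepsilon+e_\mu(W)$ is non-negative and vanishes only at $\mu=1$. Hence $\mu r+e_\mu(W)>0$ for every $\mu\ge0$, and the minimum in (2) is attained. By (7), $W$ takes both signs.

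*Part 4: the whole segment is attained.* Let $\lambda\in\partial V(\varepsilon)$. By Parts 2 and 3, $v+\lambda W$ is a.s. a convex combination of two scores. So $a(\mathbb Q):=\mathbb E^{\mathbb Q}[v+\lambda W]$ is finite and dominates $H$ on $\mathcal Q_r^c$. Proposition 1 and (2) give $z\in K$ with

$$
J_t(z)\le v+\lambda\rho_t(W)\qquad\text{for all }0<t\le r.
$$

Taking $t=\varepsilon$ shows that $z$ is a solution. By Part 3, the inequality becomes $\lambda(z)\rho_t(W)\le\lambda\rho_t(W)$. Taking $t=\varepsilon/2$ and $t=r$ and using (7), we obtain $\lambda(z)=\lambda$. ∎

Relation (6) is the usual link between constrained and penalised entropy problems; see Hansen et al. (2006). The content of (4) is that the multiplier determines the entire score, and that every supergradient belongs to a solution.

The proof did not need an extremal measure. With lighter tails one exists, and cases ii) and iii) merge into a single criterion. We say that $S$ *separates* $R(\mathbb Q)$ if distinct points of $R(\mathbb Q)$ never have $\mathbb Q$-a.s. equal scores.

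**Corollary 1.** *Let Assumption 1 hold, and let $\mathbb E[e^{tS_z}]<\infty$ for all $z$ and all $t>0$, as is the case for bounded $Y$. Then $H$ attains its maximum over $\mathcal Q_\varepsilon$ at some $\mathbb Q^*$, and the following hold.*

*i) $\overline R_\varepsilon\subseteq R(\mathbb Q^*)$.*

*ii) If $V'_-(\varepsilon)>0$, then $d\mathbb Q^*/d\mathbb P=e^{W+\varepsilon}$ and $D_{KL}(\mathbb Q^*\|\mathbb P)=\varepsilon$. Otherwise $S_z=v$ $\mathbb Q^*$-a.s. for every solution $z$.*

*iii) If $S$ separates $R(\mathbb Q^*)$, then $z\mapsto\lambda(z)$ is a homeomorphism from $\overline R_\varepsilon$ onto $\partial V(\varepsilon)$. Thus the REF is a single point if $V$ is differentiable at $\varepsilon$, and an arc otherwise.*

*Proof.* The densities of $\mathcal Q_\varepsilon$ form a closed, convex, uniformly integrable subset of $L^1(\mathbb P)$, which is therefore weakly compact. For every $\lambda>0$,

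$$
\rho_\varepsilon((S_z-n)^+)\le\lambda\varepsilon+e_\lambda((S_z-n)^+)\longrightarrow\lambda\varepsilon\qquad(n\to\infty).
$$

So $\mathbb Q\mapsto\mathbb E^{\mathbb Q}[S_z]$ is the uniform limit on $\mathcal Q_\varepsilon$ of the weakly continuous maps $\mathbb Q\mapsto\mathbb E^{\mathbb Q}[S_z\wedge n]$. Hence $H$ is weakly upper semicontinuous and has a maximiser $\mathbb Q^*$. For every solution $z$, Theorem 1 i) gives $v\le H(\mathbb Q^*)\le\mathbb E^{\mathbb Q^*}[S_z]\le v$. This proves i).

If $V'_-(\varepsilon)>0$, it follows that $\mathbb E^{\mathbb Q^*}[W]=0$. The divergence of $\mathbb Q^*$ from the probability $e^{W+\varepsilon}\,d\mathbb P$ then equals $D_{KL}(\mathbb Q^*\|\mathbb P)-\varepsilon\le0$, so it vanishes. If $V'_-(\varepsilon)=0$, then $S_z\le v$ a.s. and $\mathbb E^{\mathbb Q^*}[S_z]=v$. This proves ii).

Under separation, i), ii) and (4) show that $\lambda(\cdot)$ is a bijection onto $\partial V(\varepsilon)$. The proof of Theorem 1 realises every multiplier in $K$, so $\overline R_\varepsilon\subseteq K$. As $J_\varepsilon$ is lsc, $\overline R_\varepsilon$ is compact. It remains to check continuity when $V'_-(\varepsilon)>0$. For each event $B$, the map $z\mapsto\mathbb E[(S_z-v)\mathbf 1_B]=\lambda(z)\mathbb E[W\mathbf 1_B]$ is lsc on $\overline R_\varepsilon$. Taking $B=\{W>0\}$ and $B=\{W<0\}$ shows that both $\lambda(\cdot)$ and $-\lambda(\cdot)$ are lsc. ∎

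**Remark 1.** Corollary 1 contains Theorem 2 of Miao and Pesenti (2024). In their setting $\mathsf A$ is an interval, $Y$ is bounded, and $S$ is strictly convex in $z$, so $R$ is single-valued. Assumption 1 is then automatic, for every $r$.

To see this, let $\mathbb Q\in\mathcal Q_r$ and $R(\mathbb Q)=\{u\}$. Unless $u=\max\mathsf A$, pick $u'>u$ in $\mathsf A$. The inequality $\mathbb E^{\mathbb Q'}[S_u]<\mathbb E^{\mathbb Q'}[S_{u'}]$ persists for $\mathbb Q'$ in a weak neighbourhood of $\mathbb Q$, and by convexity it forces $R(\mathbb Q')\le u'$. A lower bound follows in the same way, and finitely many neighbourhoods cover $\mathcal Q_r$.

Existence and uniqueness therefore hold at every tolerance, and their differentiability, integrability and exponential-score conditions can all be dropped.

## 3. Choice of scoring function

Different scores for the same functional give different REFs. We now ask which scores guarantee uniqueness.

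### 3.1. Scores whose REF is always unique

Call a continuous score *coercive* if $z\mapsto\min_{y\in C}S(z,y)$ has compact sublevel sets for each compact $C\subseteq\mathsf O$. This is automatic for compact $\mathsf A$. Call $\mathcal C\subseteq\mathcal M^\infty$ *hereditary* if $\mathbb Q\ll\mathbb P\in\mathcal C$ implies $\mathbb Q\in\mathcal C$. Examples are $\mathcal M^\infty$ itself, its atomless members, and its finitely supported members.

The necessity part of the next theorem is modelled on the fixed point proofs that Chebyshev sets are convex; see Vlasov (1973).

**Theorem 2 (Characterisation).** *Let $S$ be continuous and coercive, and let $\mathcal C$ be hereditary.*

*i) Suppose that $S$ separates $R(\mathbb Q)$ for all $\mathbb Q\in\mathcal C$. The REF is a point or an arc for all baselines in $\mathcal C$ and all $\varepsilon>0$ if and only if $R(\mathbb Q)$ is contractible for all $\mathbb Q\in\mathcal C$.*

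*ii) The REF is unique for all baselines in $\mathcal C$ and all $\varepsilon>0$ if and only if, for every $\mathbb Q\in\mathcal C$, the set $R(\mathbb Q)$ is contractible and contains no distinct points $z_1,z_2$ with*

$$
S_{z_2}=c\,S_{z_1}+d\quad\mathbb Q\text{-a.s.},\qquad\text{for some }c\ge0,\ d\in\mathbb R.\tag{8}
$$

*Proof.* Fix $z_0\in\mathsf A$. For measures concentrated on a compact set $C$, both the ordinary and the robust problem have solutions, and all of them lie in the compact set

$$
K:=\{z:\min_CS(z,\cdot)\le\max_CS(z_0,\cdot)\}.
$$

*Part 1: sufficiency.* If $R$ has contractible values on $\mathcal C$, then Corollary 1 applies to every baseline in $\mathcal C$, and $\mathbb Q^*\in\mathcal C$. This gives sufficiency in i). Any two solutions with $\lambda(z_2)\le\lambda(z_1)$ lie in $R(\mathbb Q^*)$ and satisfy (8) under $\mathbb Q^*$. Here $c=\lambda(z_2)/\lambda(z_1)$, or $c=1$ if both multipliers vanish. This gives sufficiency in ii).

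*Part 2: necessity in i).* Fix $\mathbb Q\in\mathcal C$, concentrated on $C$. Let $X$ be a convex combination of $S_{z_1}$ and $S_{z_2}$, where $z_1,z_2\in R(\mathbb Q)$. We show that $X$ is $\mathbb Q$-a.s. the score of a point of $R(\mathbb Q)$.

Take $\mathbb Q_1,\dots,\mathbb Q_n\ll\mathbb Q$ and put $f_i(z):=\mathbb E^{\mathbb Q_i}[S_z-X]$. Let $J^q_\varepsilon$ be the objective of (1) for the baseline $\mathbb Q_q=\sum_iq_i\mathbb Q_i\in\mathcal C$.

The map $(q,z)\mapsto J_\varepsilon^q(z)$ is continuous on $\Delta_\delta\times K$. It is continuous in $z$, uniformly in $q$, because $S$ is uniformly continuous on $K\times C$. If $\max_i|\log(q_i'/q_i)|\le\gamma<\varepsilon$, then divergences from $\mathbb Q_q$ and from $\mathbb Q_{q'}$ differ by at most $\gamma$, so $J^q_{\varepsilon-\gamma}\le J^{q'}_\varepsilon\le J^q_{\varepsilon+\gamma}$. Continuity in $q$ now follows from concavity in the tolerance.

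Consequently $\Gamma:=\{(q,z)\in\Delta_\delta\times K:z\text{ minimises }J^q_\varepsilon\}$ is closed. Its sections are contractible by hypothesis. Let $M$ bound $|S_{z_1}|$ and $|S_{z_2}|$ on $C$. For $(q,z)\in\Gamma$ and $j=1,2$, Pinsker's inequality gives

$$
\mathbb E^{\mathbb Q_q}[S_z]\le J_\varepsilon^q(z)\le J^q_\varepsilon(z_j)\le\mathbb E^{\mathbb Q_q}[S_{z_j}]+M\sqrt{2\varepsilon}.
$$

Hence $q\cdot f(z)\le M\sqrt{2\varepsilon}$ on $\Gamma$. By Lemma 3, some $z\in K$ satisfies $q'\cdot f(z)\le M\sqrt{2\varepsilon}$ for all $q'\in\Delta_\delta$. A cluster point as $\varepsilon=\delta\downarrow0$ satisfies $f_i\le0$ for all $i$.

By compactness, a single $z\in K$ satisfies $\mathbb E^{\mathbb Q'}[S_z-X]\le0$ for all $\mathbb Q'\ll\mathbb Q$. Thus $S_z\le X$ $\mathbb Q$-a.s. Since $\mathbb E^{\mathbb Q}[X]=H(\mathbb Q)$, equality holds and $z\in R(\mathbb Q)$.

So $z\mapsto S_z$ maps the compact set $R(\mathbb Q)$ continuously and injectively onto a convex subset of $L^1(\mathbb Q)$. It is a homeomorphism, and $R(\mathbb Q)$ is contractible.

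*Part 3: necessity in ii).* Suppose that distinct $z_1,z_2\in R(\mathbb Q)$ satisfy (8). If $S_{z_1}$ is $\mathbb Q$-a.s. constant, take $\mathbb P=\mathbb Q$ and any $\varepsilon$. Otherwise take $d\mathbb P\propto e^{-S_{z_1}}d\mathbb Q$ and $\varepsilon:=D_{KL}(\mathbb Q\|\mathbb P)>0$, so that $\mathbb E^{\mathbb Q}[S_{z_1}]=\varepsilon+e_1(S_{z_1})$.

In both cases $\mathbb P\in\mathcal C$, and $\mathbb Q$ attains the inner supremum for $z_1$. By (8) it also does so for $z_2$. Hence $J_\varepsilon(z_1)=J_\varepsilon(z_2)=H(\mathbb Q)\le V(\varepsilon)$, and the REF is not unique.

Uniqueness therefore excludes (8). In particular it implies separation, and i) gives contractibility. ∎

Three examples show that Theorem 1 is sharp in further respects.

**Example 1 (Every countable exceptional set occurs).** Let $Y$ be uniform on $\mathsf O=[0,1]$, and put $m(\varepsilon):=\rho_\varepsilon(Y)$. The minimiser in (2) is always positive, so $m$ is strictly increasing with values in $(0,1)$.

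Given a countable $D\subset(0,\infty)$, choose a probability with support $[0,1]$ whose set of atoms is $m(D)$. Its quantile function $\psi:[0,1]\to[0,1]$ is continuous and onto. On $\mathsf A=[0,1]$ let

$$
S(z,y)=\int_0^z\psi(u)\,du+(2-z)y.
$$

Then $J_\varepsilon(z)=\int_0^z\psi(u)\,du+(2-z)m(\varepsilon)$, so $\overline R_\varepsilon=\psi^{-1}(\{m(\varepsilon)\})$. This is a non-degenerate interval exactly when $\varepsilon\in D$. The score is convex and continuously differentiable.

**Example 2 (Connected values do not suffice).** Let $\mathsf A=\mathsf O$ be the unit circle and $S(z,y)=1-z\cdot y$. Each $R(\mathbb Q)$ is a point or the whole circle. For uniform $\mathbb P$, every $z$ solves (1), with a positive multiplier. These scores are not collinear, so (4) fails.

**Example 3 (Semicontinuity is needed).** Let $g(z)=z$ for $z<0$ and $g(z)=(z+1)/2$ for $z\ge0$. The score $|g(z)-g(y)|$ is strictly consistent for the median. If $Y$ is uniform on $\{-1,1\}$, then $J_\varepsilon(z)=1+\kappa|g(z)|$ on $[-1,1]$ for some $\kappa>0$, and $J_\varepsilon>1$ elsewhere. The infimum $1$ is not attained.

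### 3.2. Scores for the VaR

Let $\mathsf A=\mathsf O=I$ be an interval, let $\alpha\in(0,1)$, and let $g$ be continuous and strictly increasing on $I$. The score

$$
S(z,y)=(\mathbf 1_{\{y\le z\}}-\alpha)(g(z)-g(y))\tag{9}
$$

elicits the interval of $\alpha$-quantiles (Gneiting 2011). This family includes the homogeneous VaR scores used by Miao and Pesenti (2024). Condition (3) reads $\mathbb E[e^{t|g(Y)|}]<\infty$ for some $t>0$. With $g=\log$, it admits untruncated log-normal and Pareto losses.

Write $\mathrm{kl}(q,p)$ for the KL divergence of the Bernoulli($q$) law from the Bernoulli($p$) law.

**Proposition 2.** *For the score (9), under (3), the REF exists for every $\varepsilon>0$. It fails to be unique if and only if $Y$ takes exactly two values $a<b$ and $\varepsilon=\mathrm{kl}(\alpha,\mathbb P(Y=a))$.*

*Proof.* Formula (2), applied to an indicator, gives $\mathbb Q(B)\le(r+\log2)/\log(1/\mathbb P(B))$ for $\mathbb Q\in\mathcal Q_r$. So some compact subinterval of $I$ has $\mathbb Q$-probability above $\max(\alpha,1-\alpha)$ for all $\mathbb Q\in\mathcal Q_r$. It contains all their $\alpha$-quantiles. Assumption 1 thus holds for every $r$, and the REF exists.

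If $V'_-(\varepsilon)=0$, the REF minimises

$$
\max\big\{(1-\alpha)(g(z)-\operatorname{ess\,inf}g(Y)),\ \alpha(\operatorname{ess\,sup}g(Y)-g(z))\big\},
$$

which has only one minimiser.

Now let $V'_-(\varepsilon)>0$, let $z_1<z_2$ be solutions, and put $\gamma:=g(z_2)-g(z_1)$. Then

$$
S_{z_2}-S_{z_1}=(1-\alpha)\gamma\ \text{ on }\{Y\le z_1\},\qquad S_{z_2}-S_{z_1}=-\alpha\gamma\ \text{ on }\{Y\ge z_2\}.\tag{10}
$$

By (4), this difference equals $(\lambda(z_2)-\lambda(z_1))W$. So on each of the two events $W$ is a.s. constant, and hence so are $S_{z_1}$ and $Y$. In particular $Y$ is bounded. By Corollary 1, both $z_1$ and $z_2$ are $\alpha$-quantiles of $\mathbb Q^*\sim\mathbb P$. Hence $\mathbb Q^*(Y\le z_1)=\alpha$ and $\mathbb Q^*(Y\ge z_2)=1-\alpha$. So $Y$ takes two values $a<b$, and $\varepsilon=D_{KL}(\mathbb Q^*\|\mathbb P)=\mathrm{kl}(\alpha,\mathbb P(Y=a))$.

Conversely, in this situation let $\mathbb Q_0\in\mathcal Q_\varepsilon$ give mass $\alpha$ to $a$. For $z\in[a,b]$ and $\mathbb Q\in\mathcal Q_\varepsilon$,

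$$
\mathbb E^{\mathbb Q}[S_z]=H(\mathbb Q_0)+(\mathbb Q(Y=a)-\alpha)\,(S(z,a)-S(z,b)).
$$

The first factor does not change sign on $\mathcal Q_\varepsilon$. The second is negative near $z=a$ and positive near $z=b$. So all $z\in[a,b]$ near one endpoint satisfy $J_\varepsilon(z)=H(\mathbb Q_0)\le V(\varepsilon)$. ∎

Hence any positive tolerance makes the quantile unique once the support of $Y$ has three points, even when the baseline quantile is an interval.

## 4. The robust (VaR, ES) pair

Let $\mathsf O=I$ be $\mathbb R$ or $(0,\infty)$, and let $\mathsf A=I^2$. Let $g$ be continuous and non-decreasing on $I$. Let $h$ be continuously differentiable, strictly increasing and strictly concave on $I$. With $k_s(y):=g(y)+h'(s)y$, the scores of Fissler and Ziegel (2016), in the form used by Nolde and Ziegel (2017), are

$$
S(x,s,y)=(k_s(y)-k_s(x))^++(1-\alpha)\big(k_s(x)+h(s)-sh'(s)\big).\tag{11}
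$$

Minimise first in $x$, by the formula of Rockafellar and Uryasev (2002), and then in $s$, by the tangent inequality for $h$. This shows that $R(\mathbb Q)$ is the product of the interval of $\alpha$-quantiles and $\{\mathrm{ES}^{\mathbb Q}_\alpha(Y)\}$, whenever the scores are $\mathbb Q$-integrable. Condition (3) reads $\mathbb E[e^{t(Y+g(Y))}]<\infty$ for some $t>0$.

**Proposition 3.** *For the score (11), under (3), the REF exists for every $\varepsilon>0$, and its ES component is unique. The VaR component fails to be unique if and only if the support of $Y$ has an isolated largest point $\bar y$, with $p:=\mathbb P(Y=\bar y)<1-\alpha$, and $\varepsilon=\mathrm{kl}(1-\alpha,p)$.*

*Proof.* As in Proposition 2, the $\alpha$-quantiles of all $\mathbb Q\in\mathcal Q_r$ lie in some $[a,b]\subset I$. Moreover,

$$
a\le\mathrm{ES}_\alpha^{\mathbb Q}(Y)\le b+\frac{\rho_r((Y-b)^+)}{1-\alpha}<\infty.
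$$

So Assumption 1 holds for every $r$, and the REF exists.

Let $z_i=(x_i,s_i)$, $i=1,2$, be solutions, and suppose that $s_1\ne s_2$. By the intermediate value theorem there is $z=(x,s)$ with

$$
h'(s)=\tfrac12\big(h'(s_1)+h'(s_2)\big),\qquad k_s(x)=\tfrac12\big(k_{s_1}(x_1)+k_{s_2}(x_2)\big).
$$

Then $k_s=(k_{s_1}+k_{s_2})/2$. Strict concavity gives $h(s)-sh'(s_i)<h(s_i)-s_ih'(s_i)$ for both $i$. By convexity of the positive part, $S_z\le(S_{z_1}+S_{z_2})/2-\delta$ for a constant $\delta>0$. This contradicts optimality. So $s_1=s_2=:s$.

Suppose that $x_1<x_2$. Then (10) holds on the events $\{Y\le x_1\}$ and $\{Y\ge x_2\}$, with $\gamma=k_s(x_2)-k_s(x_1)$. If $V'_-(\varepsilon)>0$, it follows as before that $W$ is a.s. constant on each event, and that $Y$ is a.s. constant on the second. If $V'_-(\varepsilon)=0$, then $S_{z_1}$ is essentially bounded. In both cases $Y$ is bounded above, so all scores are essentially bounded and Corollary 1 applies.

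It follows that $\mathbb Q^*(Y\le x_1)=\alpha$ and $\mathbb Q^*(Y\ge x_2)=1-\alpha$. The two scores thus differ $\mathbb Q^*$-a.s., so $V'_-(\varepsilon)>0$ and $\mathbb Q^*\sim\mathbb P$. Hence the value $\bar y$ of $Y$ on $\{Y\ge x_2\}$ is an isolated largest point of the support. The density $e^{W+\varepsilon}$ is constant on each event, and it is larger on the second because $S_{z_1}$ is. Therefore $p<1-\alpha$ and $\varepsilon=\mathrm{kl}(1-\alpha,p)$.

Conversely, in this situation rescale $\mathbb P$ on and off the atom to obtain $\mathbb Q_0\in\mathcal Q_\varepsilon$ with $\mathbb Q_0(Y=\bar y)=1-\alpha$. No member of $\mathcal Q_\varepsilon$ gives the atom more mass. For every $x$ in the gap below $\bar y$, we have $(x,\bar y)\in R(\mathbb Q_0)$, and $S_{(x,\bar y)}$ is a.s. an increasing affine function of $\mathbf 1_{\{Y=\bar y\}}$. So $J_\varepsilon(x,\bar y)=H(\mathbb Q_0)\le V(\varepsilon)$. ∎

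For an empirical baseline, the robust pair is therefore unique at every positive tolerance except at most one, which is known explicitly.

## 5. Application to robust quantile regression

Let the observation be $(\mathbf X,Y)\in\mathbb R^m\times\mathbb R$, and consider

$$
S_\beta=\ell(Y-\beta^\top\mathbf X),\qquad\ell(u)=\alpha u^++(1-\alpha)u^-,\qquad\beta\in\mathbb R^m.
$$

Ordinary regression quantiles need not be unique (Koenker and Bassett 1978). Their robust counterparts are unique for as long as the optimal value is still increasing in the tolerance.

**Proposition 4.** *Suppose that $\mathbb E[e^{t(|\mathbf X|+|Y|)}]<\infty$ for some $t>0$, and that $\beta^\top\mathbf X=0$ a.s. only for $\beta=0$. Then robust regression coefficients exist for every $\varepsilon>0$. They are unique whenever $V'_+(\varepsilon)>0$, and in particular under Assumption 3 of Miao and Pesenti (2024).*

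*Proof.* Fix $r>\varepsilon$. We have $J_t(\beta)\ge\mathbb E[S_\beta]\to\infty$ as $|\beta|\to\infty$, while $V(t)\le J_r(0)<\infty$ for $t\le r$. We may thus restrict $\beta$ to a large closed ball without changing the solutions or the values for $t\le r$. On the ball, each $R(\mathbb Q)$ is non-empty, compact and convex. So Theorem 1 applies and gives existence. The cited assumption makes all multipliers positive, and then $V'_+(\varepsilon)>0$ by Theorem 1 ii) and iii).

Let $V'_+(\varepsilon)>0$, and let $\beta_1\ne\beta_2$ be solutions, with multipliers $\lambda_i$ and residuals $u_i=Y-\beta_i^\top\mathbf X$. Their midpoint $\beta$ has $S_\beta\le(S_{\beta_1}+S_{\beta_2})/2$, so it is a solution. By (4), the difference of the two sides is a multiple of $W$. As $W$ takes both signs, that difference vanishes. Hence $u_1u_2\ge0$ a.s.

If $\lambda_1=\lambda_2$, then $\ell(u_1)=\ell(u_2)$, so $u_1=u_2$ a.s. and $\beta_1=\beta_2$. Thus $\lambda_1\ne\lambda_2$, and (4) gives

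$$
\frac{\lambda_1\ell(u_2)-\lambda_2\ell(u_1)}{\lambda_1-\lambda_2}=v\ge0.
$$

Put $\beta_0:=(\lambda_1\beta_2-\lambda_2\beta_1)/(\lambda_1-\lambda_2)$. Its residual equals $v/\alpha$ where $u_1,u_2\ge0$, and $-v/(1-\alpha)$ where $u_1,u_2\le0$. So $S_{\beta_0}=v$ a.s., and $V(t)\le v$ for all $t$. This contradicts $V'_+(\varepsilon)>0$. ∎

## 6. Conclusion

Under Assumption 1, the REF exists whenever its objective is finite somewhere, with no convexity or smoothness of the score. As long as $V'_-(\varepsilon)>0$, its optimal scores form a segment indexed by $\partial V(\varepsilon)$. For continuous coercive scores, contractible values and the absence of the relation (8) are together necessary and sufficient for uniqueness at all baselines and tolerances. For VaR and (VaR, ES), at most one positive tolerance is exceptional.

Proposition 1 holds for any convex uncertainty set of compactly supported laws. The segment structure uses the equality case of Hölder's inequality, and we have proved it only for the KL divergence.

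## References

Ahmadi-Javid A (2012) Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.* 155:1105–1123.

Ahmadi-Javid A, Fallah-Tafti M (2019) Portfolio optimization with entropic value-at-risk. *Eur. J. Oper. Res.* 279:225–241.

Breuer T, Csiszár I (2016) Measuring distribution model risk. *Math. Finance* 26:395–411.

Debreu G (1952) A social equilibrium existence theorem. *Proc. Natl. Acad. Sci. USA* 38:886–893.

Eilenberg S, Montgomery D (1946) Fixed point theorems for multi-valued transformations. *Amer. J. Math.* 68:214–222.

Fissler T, Ziegel JF (2016) Higher order elicitability and Osband's principle. *Ann. Statist.* 44:1680–1707.

Gneiting T (2011) Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106:746–762.

Górniewicz L (2006) *Topological Fixed Point Theory of Multivalued Mappings*, 2nd ed. (Springer).

Grünwald PD, Dawid AP (2004) Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32:1367–1433.

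Hansen LP, Sargent TJ, Turmuhambetova G, Williams N (2006) Robust control and model misspecification. *J. Econom. Theory* 128:45–90.

Hu Z, Hong LJ (2013) Kullback–Leibler divergence constrained distributionally robust optimization. Preprint, Optimization Online.

Koenker R, Bassett G (1978) Regression quantiles. *Econometrica* 46:33–50.

Miao KE, Pesenti SM (2024) Robust elicitable functionals. arXiv:2409.04412, version of February 2025.

Nolde N, Ziegel JF (2017) Elicitability and backtesting: Perspectives for banking regulation. *Ann. Appl. Stat.* 11:1833–1874.

Ricceri B (2017) On a minimax theorem: An improvement, a new proof and an overview of its applications. *Minimax Theory Appl.* 2:99–152.

Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26:1443–1471.

Vlasov LP (1973) Approximative properties of sets in normed linear spaces. *Russian Math. Surveys* 28(6):1–66.
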